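\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\1}{\mathbf 1}
\newcommand{\Ssub}{S_{\mathrm{sub}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{\textbf{Weak locking capacity of degradable channels\\ exceeds private capacity by at most a harmonic sum}}
\author{Claude}
\date{Autonomous unpublished manuscript}
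\maketitle

\begin{abstract}
Winter showed that the weak locking capacity $L_W$ of a quantum channel can exceed its private capacity $P$ by $\frac12\ln d$, where $d$ is the dimension of the environment. We find the exact limit of this separation in the two classes of channels he considered. The largest value of $L_W-P$ is $h_d=\frac12+\frac13+\dots+\frac1d$ nats, both for degradable channels with a $d$-dimensional environment and for anti-degradable channels with a $d$-dimensional output. Both maxima are attained by Winter's symmetric subspace channel, whose weak locking capacity is thus exactly $h_d$. The converse follows from a single-letter bound in terms of the subentropy, and covers arbitrarily entangled codewords.

For input dimension $a$, we construct channels with $P=0$ and $L_W\geq\ln a-\ln\ln a-O(1)$. The loss of $\ln\ln a$ in $L_W-P$ is necessary for complements of cq-channels. Up to lower order terms it is necessary for every channel, provided that the codewords are separable across channel uses.
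\end{abstract}

\section{Introduction}

A quantum system can hold a long message of which no measurement reveals anything appreciable, until a short key is supplied. Because of this locking effect \cite{locking}, secrecy against measurements is weaker than secrecy in trace norm \cite{KRBM}. For communication over a channel, the two requirements lead to the weak locking capacity of Guha \emph{et al.}~\cite{Guha} and to the private capacity. Winter \cite{Winter} proved that their difference is unbounded. Our subject is how large it can be for a channel of a given size.

Let us fix the setting. Hilbert spaces are finite dimensional and logarithms are natural. A channel $\cN$ from Alice to Bob is given by an isometry $V:A\hookrightarrow B\ox E$, and Eve receives the output $E$ of the complementary channel $\cN^c$. A code for $n$ uses consists of states $\rho_{mk}$ on $A^n$, indexed by a uniform message $m\in[N]$ and an independent uniform key $k\in[K]$. Bob knows $k$ and decodes $m$ with average error $\epsilon$. Writing $\rho_m=\EE_k\rho_{mk}$, the code is \emph{$\delta$-weakly-locked} if each POVM $(Q_j)$ on $E^n$ admits a distribution $\Omega$ with
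\begin{equation}\label{eq:locked}
 \frac1N\sum_{m,j}\Bigl|\tr\bigl[(\cN^c)^{\ox n}(\rho_m)Q_j\bigr]-\Omega_j\Bigr|\leq\delta .
\end{equation}
Following \cite{Winter}, $L_W(\cN)$ is the supremum of the rates $\frac1n\ln N$ achievable with $\epsilon,\delta\to0$ and $\ln K=o(n)$. Any such sequence of codes satisfies
\begin{equation}\label{eq:basic}
 I(M:B^n)\geq\ln N-o(n),\qquad I(M:J)=o(n),
\end{equation}
uniformly over all measurements of $E^n$ with outcome $J$. The first relation follows from Fano's inequality, since the key adds at most $2\ln K$ to Bob's information. This remains true if the key is replaced by $o(n)$ noiseless qubits, as in \cite{Winter}. The second is the Alicki--Fannes inequality \cite{AF}. It extends to continuous outcomes because mutual information is the supremum over finite coarse-grainings.

We call $\cN$ \emph{degradable} if $\cN^c=\mathcal D\circ\cN$ for some channel $\mathcal D$, and \emph{anti-degradable} if $\cN=\mathcal D\circ\cN^c$. The private capacity obeys
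\begin{equation}\label{eq:P}
 P(\cN)\geq\max_\rho\ S(\cN(\rho))-S(\cN^c(\rho)).
\end{equation}
For degradable channels this is an equality and the maximand is concave. For anti-degradable channels $P=0$ \cite{Devetak,DS,Smith}.

\medskip
Two separations are proved in \cite{Winter}, both with $|E|=d$. One is a degradable channel, the complement of a cq-channel, with $|A|=2d$ and $L_W-P=\frac12\ln d$. The other is the symmetric channel $\cS$ defined by the inclusion $\Sym^2(\CC^d)\subset\CC^d\ox\CC^d$, for which $P(\cS)=0$ and
\[
 \tfrac12\ln d\leq L_W(\cS)\leq\ln d .
\]
Remark 14 of that paper asks whether the upper end can be approached for large $d$. Later, Lupo and Lloyd \cite{LL} gave a scheme that locks $\ln d$ nats per qudit into random product states. It consumes key at the rate $\ln\frac{2d}{d+1}$, so it is not a code in the above sense, and its net yield is $\ln\frac{d+1}{2}$. On the converse side, the general bound of \cite{Guha} is a regularized expression, which \cite{Winter} reduces to a single letter for complements of cq-channels.

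The answer is governed by
\[
 h_d:=\frac12+\frac13+\dots+\frac1d=\ln d-(1-\gamma)+O(1/d),
\]
where $\gamma$ is Euler's constant. In Section~\ref{sec:upper} we prove single-letter upper bounds on $L_W$. They imply $L_W-P\leq h_{|E|}$ for degradable channels and $L_W\leq h_{|B|}$ for anti-degradable ones. In Section~\ref{sec:sym} we show that $\cS$ attains both, with a key of logarithmic length. Section~\ref{sec:input} measures the gap against the input dimension $a$. On that scale the two separations of \cite{Winter} are about $\frac12\ln a$ and $\frac14\ln a$. We raise both to $\ln a-\ln\ln a-O(1)$, and prove converses for complements of cq-channels and for separable codewords. Section~\ref{sec:end} lists what remains open.

\section{Upper bound on $\mathbf{L_W}$ for degradable and anti-degradable channels}
\label{sec:upper}

Eve's attack will be to measure each system separately with the uniform POVM $d\proj\phi\,\mathrm d\phi$ on $F=\CC^d$, where $\mathrm d\phi$ is the invariant probability measure on unit vectors. We write $S(T)=-\tr T\ln T$ for any positive operator or number $T$. The entropy of the outcome $Y$ on a state $\sigma$ is the Wehrl entropy
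\begin{equation}\label{eq:sub}
 S(Y):=d\int S(\bra\phi\sigma\ket\phi)\,\mathrm d\phi=h_d+\Ssub(\sigma).
\end{equation}
The second equality defines the \emph{subentropy}, which vanishes on pure states \cite{JRW,DDJB}. Concavity of $-x\ln x$ gives $S(Y)\geq S(\sigma)$, that is,
\begin{equation}\label{eq:gap}
 S(\sigma)-\Ssub(\sigma)\leq h_d .
\end{equation}
For $n$ systems, $S(Y^n)$ is defined in the same way with the product measure.

Jozsa, Robb and Wootters \cite{JRW} used this measurement to show that the accessible information of a pure state ensemble is at least the subentropy of its average. Their argument relies on $S(Y)=h_d$ for all pure states, and it does not extend to entangled codewords: a random pure state on $F^n$ has $S(Y^n)=n\ln d-O(1)$. We shall see that anti-degradable channels cannot produce such states. The tool is an upper bound on the Wehrl entropy with quantum side information, proved in Appendix~\ref{app}. (Lower bounds, for bosonic systems, are due to De Palma \cite{DePalma}.)

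\begin{proposition}\label{prop:wehrl}
For every positive operator $\sigma$ on $F\ox G$ with $|F|=d$,
\[
 d\int S(\bra\phi\sigma\ket\phi)\,\mathrm d\phi\leq\tfrac12S(\sigma^{FG})+\tfrac12S(\sigma^G)+h_d\tr\sigma ,
\]
where $\phi$ ranges over $F$, so that $\bra\phi\sigma\ket\phi$ is an operator on $G$.
\end{proposition}

We also need a standard property of anti-degradable channels $\Lambda$. Any state $(\id_R\ox\Lambda^{\ox n})(\rho)$ on $RF^n$ extends to a state on $RF^nF'^n$ with equal marginals on $RF^n$ and $RF'^n$. Weak monotonicity of the entropy then gives
\begin{equation}\label{eq:wm}
 S(RF^n)\geq S(F^n).
\end{equation}
The same holds for unnormalized states, by scaling.

\begin{proposition}\label{prop:many}
Let $\Lambda$ be an anti-degradable channel with output $F=\CC^d$. For every $n$ and every input state $\rho$, the state $\omega=\Lambda^{\ox n}(\rho)$ satisfies
\[
 S(Y^n)\leq S(F^n)+nh_d .
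\]
\end{proposition}

\begin{proof}
We measure the systems one at a time. With $\phi^i=\phi_1\ox\dots\ox\phi_i$, let
\[
 T_i=d^i\int S(\bra{\phi^i}\omega\ket{\phi^i})\,\mathrm d\phi_1\cdots\mathrm d\phi_i ,
\]
so that $T_0=S(F^n)$ and $T_n=S(Y^n)$. Fix $\phi^{i-1}$, and regard $\sigma=\bra{\phi^{i-1}}\omega\ket{\phi^{i-1}}$ as an operator on $F_i\ox G$, where $G=F_{i+1}\cdots F_n$. It is the image of a positive operator under $\id_{F_i}\ox\Lambda^{\ox(n-i)}$. Hence $S(\sigma^G)\leq S(\sigma)$ by eq.~(\ref{eq:wm}), with $F_i$ in the role of $R$. Proposition~\ref{prop:wehrl} now yields
\[
 d\int S(\bra{\phi_i}\sigma\ket{\phi_i})\,\mathrm d\phi_i\leq S(\sigma)+h_d\tr\sigma .
\]
Multiplying by $d^{i-1}$ and integrating over $\phi^{i-1}$ gives $T_i\leq T_{i-1}+h_d$.
\end{proof}

For degradable channels, the resulting bound is the formula (\ref{eq:P}) with Eve's entropy replaced by her subentropy.

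\begin{theorem}\label{thm:upper}
If $\cN$ is degradable, then
\[
 L_W(\cN)\leq\max_\rho\bigl[S(\cN(\rho))-\Ssub(\cN^c(\rho))\bigr]\leq P(\cN)+h_{|E|}.
\]
If $\cN$ is anti-degradable, then
\[
 L_W(\cN)\leq\max_\rho\bigl[S(\cN(\rho))-\Ssub(\cN(\rho))\bigr]\leq h_{|B|}.
\]
\end{theorem}

\begin{proof}
Put $\Lambda=\cN^c$ in the first case and $\Lambda=\cN$ in the second, and call its output $F=\CC^d$. In both cases $\Lambda$ is anti-degradable, and Bob and Eve can each simulate it from their own output. Moreover $S(B^n)\geq S(F^n)$ for every input. This is trivial in the second case. In the first it is eq.~(\ref{eq:wm}) with $R$ purifying the input, since then $S(RE^n)=S(B^n)$.

Let Eve simulate $F^n$ and measure $Y^n$. With $\overline\rho=\EE_m\rho_m$, eq.~(\ref{eq:basic}) gives
\begin{align*}
 \ln N-o(n)&\leq I(M:B^n)-I(M:Y^n)\\
 &=\bigl[S(B^n)-S(Y^n)\bigr]_{\overline\rho}+\EE_m\bigl[S(Y^n)-S(B^n)\bigr]_{\rho_m}.
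\end{align*}
The last term is at most $nh_d$, by Proposition~\ref{prop:many} and $S(B^n)\geq S(F^n)$.

For the first term, note that $\sum_iS(B_i)-S(B^n)$ is the relative entropy between Bob's state and the product of its marginals. Bob can sample $Y^n$ by acting on each $B_i$ separately, so this quantity is at least $\sum_iS(Y_i)-S(Y^n)$. Using eq.~(\ref{eq:sub}),
\[
 S(B^n)-S(Y^n)\leq\sum_i\bigl[S(B_i)-S(Y_i)\bigr]
 \leq n\max_\rho\bigl[S(\cN(\rho))-\Ssub(\Lambda(\rho))\bigr]-nh_d .
\]
Adding the two estimates proves the first inequality in each case. The second follows from eqs.~(\ref{eq:gap}) and (\ref{eq:P}).
\end{proof}

\section{Symmetric subspace channels with $\mathbf{L_W=P+h_d}$}
\label{sec:sym}

To meet the bound we use random product codewords, as in \cite{LL}. The linear key cost is avoided by treating each order of magnitude of Eve's overlaps with its own net. This device is familiar from the sampling of $L_p$ norms \cite{Bourgain,GR}.

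\begin{proposition}\label{prop:code}
Let $|B|=b\geq|E|=d$. Let $(\beta,\phi)$ be a random pair of unit vectors in $B$ and $E$ such that $\beta\ox\phi$ always lies in the range of $V$, and
\[
 \EE\proj\beta=\1/b,\qquad\EE\proj\phi=\1/d .
\]
For unit vectors $\psi\in E$ put $z_\psi=d|\langle\psi|\phi\rangle|^2$, and let $\kappa=\max_\psi\EE\,z_\psi\ln z_\psi$. Then $L_W(\cN)\geq\ln b-\kappa$. Every smaller rate is achieved with $K=n^{15}$ and $\epsilon,\delta=O(n^{-2})$.
\end{proposition}

\begin{proof}
Note that $\kappa\geq0$. Fix $\zeta>0$ with $\kappa+2\zeta<\ln b$, take $n$ large, and set
\[
 \tau=n^{-2},\quad T=e^{n(\kappa+\zeta)},\quad N=\lceil b^ne^{-n(\kappa+2\zeta)}\rceil,\quad N'=\lfloor\tau b^n/N\rfloor .
\]
For each $x=(m,k,u)\in[N]\times[K]\times[N']$ draw $n$ independent pairs, with tensor products $\beta_x\in B^n$ and $\phi_x\in E^n$. There are $N_0=NKN'\geq\frac12n^{13}b^n$ such triples. Alice picks $u$ uniformly and sends the input that $V^{\ox n}$ maps to $\beta_x\ox\phi_x$.

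\emph{1. Decoding.} For equiprobable pure states, the error of the square root measurement is at most the average over $x$ of $\sum_{x'\neq x}|\langle\beta_x|\beta_{x'}\rangle|^2$ \cite{HJSWW}. Given $k$, Bob faces $NN'$ states whose squared overlaps have mean $b^{-n}$. His expected error is at most $\tau$, so $\epsilon\leq2\tau$ with probability at least $\frac12$.

\emph{2. Tails.} For a state $\omega$ on $E^n$ let $Z_\omega=d^n\bra{\phi^n}\omega\ket{\phi^n}$, a function of the random product vector $\phi^n$ with mean $1$. Put $c_s=\max_\psi\EE z_\psi^{1+s}$. By convexity, $\EE(d\bra\phi\sigma\ket\phi)^{1+s}\leq c_s(\tr\sigma)^{1+s}$ for all $\sigma\geq0$ on $E$. Integrating out $\phi_n,\dots,\phi_1$ in turn gives $\EE Z_\omega^{1+s}\leq c_s^n$. Since $z_\psi\leq d$, we have $c_s=1+s\kappa+O(s^2)$. So for a small fixed $s>0$, uniformly in $\omega$,
\begin{equation}\label{eq:tail}
 \EE\bigl[Z_\omega\,1\{Z_\omega>T\}\bigr]\leq T^{-s}c_s^n\leq\tau .
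\end{equation}

\emph{3. Nets.} For $v\in E^n$ let $\|v\|_*$ be the largest modulus of its inner product with a product of unit vectors. Restricting each factor to a $\frac1{2n}$-net of the sphere, of size at most $(1+4n)^{2d}$, loses at most a factor $2$. Thus a standard Gaussian vector $g$ has $(\EE\|g\|_*)^2=O(dn\ln n)$. The dual Sudakov inequality \cite{PT} says that, for any norm and any $\theta>0$, the Euclidean unit ball is covered by $\exp\bigl(c\,(\EE\|g\|)^2/\theta^2\bigr)$ balls of radius $\theta$, with $c$ universal. Hence the unit sphere of $E^n$ contains a $\theta$-net for $\|\cdot\|_*$ of size at most $\exp(n^2/\theta^2)$.

Define levels $t_\ell=\tau(1+\tau)^{2\ell}$, and let $L=O(n^3)$ be the first index with $t_L\geq T$. For $1\leq\ell\leq L$ choose a net with $\theta=\tau\sqrt{t_\ell/d^n}$. Every unit vector $\psi$ has a point $\psi'$ in this net with $|\sqrt{Z_\psi}-\sqrt{Z_{\psi'}}|\leq\tau\sqrt{t_\ell}$ everywhere, and therefore
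\begin{equation}\label{eq:nest}
 \{Z_\psi\geq t_{\ell+2}\}\subseteq\{Z_{\psi'}\geq t_{\ell+1}\}\subseteq\{Z_\psi\geq t_\ell\}.
\end{equation}

\emph{4. Concentration.} Fix $\ell$, a net point $\psi'$ and a set $\cM\subseteq[N]$. The number of triples $x$ with $m\in\cM$ and $Z_{\psi'}(\phi_x)\geq t_{\ell+1}$ is binomial, with mean at most $N_0/t_\ell$ by Markov's inequality. By the Chernoff bound, it falls short of its mean by more than $N_0/(Lt_\ell)$ with probability at most $\exp(-N_0/(2L^2t_\ell))$. The probability that this happens for some $\ell,\psi',\cM$ is at most
\[
 \sum_{\ell=1}^L\exp\left(\frac1{t_\ell}\Bigl[Nt_\ell+n^6d^n-\frac{N_0}{2L^2}\Bigr]\right).
\]
This tends to zero, because $N_0/L^2=\Omega(n^7b^n)$ and $Nt_L=O(b^ne^{-\zeta n})$. We fix a code for which none of these events occurs and $\epsilon\leq2\tau$.

Now use $Z\geq\sum_{\ell=1}^L(t_\ell-t_{\ell-1})1\{Z\geq t_\ell\}$, the inclusions (\ref{eq:nest}), and $t_\ell-t_{\ell-1}\leq2\tau t_\ell$. For all $\psi$ and $\cM$,
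\[
 \frac1{N_0}\sum_{x:\,m\in\cM}Z_\psi(\phi_x)\geq\frac{|\cM|}N\sum_{\ell=1}^L(t_\ell-t_{\ell-1})\Pr\{Z_\psi\geq t_{\ell+2}\}-2\tau .
\]
Since $t_\ell-t_{\ell-1}=(1+\tau)^{-6}(t_{\ell+3}-t_{\ell+2})$, the sum over $\ell$ is at least
\[
 (1+\tau)^{-6}\int_{t_3}^T\Pr\{Z_\psi\geq t\}\,\mathrm dt\geq(1+\tau)^{-6}(1-t_3-\tau)\geq1-8\tau,
\]
by eq.~(\ref{eq:tail}). Altogether,
\begin{equation}\label{eq:lower}
 \frac1{N_0}\sum_{x:\,m\in\cM}Z_\psi(\phi_x)\geq\frac{|\cM|}N-10\tau .
\end{equation}

\emph{5. Locking.} It suffices to check eq.~(\ref{eq:locked}) for rank-one POVMs $Q_j=d^n\Omega_j\proj{\psi_j}$, where $\Omega$ is automatically a probability distribution. Here $\Pr\{m,j\}=\frac{\Omega_j}{N_0}\sum_{k,u}Z_{\psi_j}(\phi_{mku})$. Applying eq.~(\ref{eq:lower}) to the sets $\cM_j=\{m:\Pr\{m,j\}<\Omega_j/N\}$ gives
\[
 \sum_{m,j}\Bigl|\Pr\{m,j\}-\frac{\Omega_j}N\Bigr|=2\sum_j\sum_{m\in\cM_j}\Bigl(\frac{\Omega_j}N-\Pr\{m,j\}\Bigr)\leq20\tau .\qedhere
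\]
\end{proof}

Let $\cT_q$ be the channel defined by the inclusion $\Sym^{q+1}(\CC^d)\subset\Sym^q(\CC^d)\ox\CC^d$. It describes a pulse of $q+1$ photons in $d$ modes from which Eve removes one, and $\cT_1=\cS$.

\begin{theorem}\label{thm:exact}
For all $d\geq2$ and $q\geq1$,
\[
 P(\cT_q)=\ln\binom{d+q-1}{q}-\ln d,\qquad L_W(\cT_q)=P(\cT_q)+h_d .
\]
In particular $L_W(\cS)=h_d$. The maximum of $L_W-P$ is exactly $h_d$, both over degradable channels with $|E|\leq d$ and over anti-degradable channels with $|B|\leq d$.
\end{theorem}

\begin{proof}
Bob can discard all but one of his particles, so $\cT_q$ is degradable. By concavity and unitary covariance, the maximum in eq.~(\ref{eq:P}) is attained at the maximally mixed input. Both outputs are then maximally mixed, which gives $P(\cT_q)$.

Apply Proposition~\ref{prop:code} with $\phi$ uniformly distributed and $\beta=\phi^{\ox q}$. Eq.~(\ref{eq:sub}) for pure states says that $\kappa=\ln d-h_d$, so $L_W\geq P+h_d$. Theorem~\ref{thm:upper} gives the reverse inequality. It also gives the last claim, since $\cS$ belongs to both classes.
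\end{proof}

For qubits, $L_W(\cS)$ is half a nat, or $0.721\ldots$ bits, compared with the earlier lower bound of half a bit. For large $d$ the ratio $L_W(\cS)/\ln d$ tends to $1$, but the difference $\ln d-L_W(\cS)$ tends to $1-\gamma$.

\begin{remark}
The route proposed in \cite[Remark 14]{Winter} is an uncertainty relation for repeated bases $U_t^{\ox k}$. It cannot reach the capacity. If $d$ divides $k$, a product of $k/d$ totally antisymmetric states is invariant, up to a phase, under every $U^{\ox k}$. In each repeated basis its entropy per system is
\[
 \frac1d\ln d!\ \leq\ \ln\frac{d+1}2=\sum_{j=2}^d\ln\Bigl(1+\frac1j\Bigr)<h_d .
\]
The last inequality also shows that $h_d$ exceeds the net rate of \cite{LL}.
\end{remark}

\begin{remark}
Over $\cS$, Eve can guess the key and run Bob's decoder, so $(1-\epsilon)/K\leq1/N+\delta/2$. A key of length $\Omega(\ln n)$ is therefore needed for the polynomially small $\delta$ of Proposition~\ref{prop:code}.
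\end{remark}

\section{Channels of given input dimension}
\label{sec:input}

Every channel with $|A|\leq a$ has $L_W\leq\ln a$. The channel $\cS$ reaches only about half of this, but most of its input space can be removed at constant cost.

Recall that a \emph{Schur multiplier} is the complement of a cq-channel. It transmits an orthonormal basis $\{\ket i\}$ perfectly to Bob, while Eve receives states $\rho_i$.

\begin{theorem}\label{thm:input}
For all large $a$ there is a symmetric channel with $|A|\leq a$, $P=0$ and
\[
 L_W\geq\ln a-\ln\ln a-O(1).
\]
There is also a Schur multiplier with $|A|\leq a$ and $L_W-P\geq\ln a-\ln\ln a-O(1)$.
\end{theorem}

\begin{proof}
We use the following result of Adamczak \emph{et al.}~\cite{ALPZ}. There is a universal $c_0$ such that, for all large $d$ and all $\nu\geq2$, some $\nu$ orthonormal bases of $\CC^d$ have average measurement entropy at least $(1-\frac1\nu)\ln d-c_0$ on every pure state. Take $\nu=\lceil\ln a\rceil$ and $d=\lfloor a/\nu\rfloor$, and let $\phi$ be uniform on the $\nu d$ basis vectors $\phi_i$. Then $\kappa\leq1+c_0$ in Proposition~\ref{prop:code}, and $\ln d=\ln a-\ln\ln a-o(1)$.

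For the first channel, restrict $\cS$ to the span of the vectors $\phi_i\ox\phi_i$. The restriction is symmetric, its input dimension is at most $\nu d\leq a$, and $\beta=\phi$ gives $L_W\geq\ln d-\kappa$.

For the second, let $V\ket i=\ket i\ox\phi_i$. Taking $\beta=\ket i$ gives $L_W\geq\ln(\nu d)-\kappa$. An input with diagonal $p$ has $S(B)\leq H(p)$. Grouping the $\phi_i$ into bases and using concavity, it also has $S(E)\geq H(p)-\ln\nu$. The channel is degradable, so $P\leq\ln\nu$.
\end{proof}

\begin{theorem}\label{thm:loglog}
Let $\cN$ have input dimension at most $a$, where $a\geq3$.
\begin{enumerate}
\item[(i)] If $\cN$ is a Schur multiplier, then $L_W\leq(1-e^{-P})\ln a+\ln2$, and hence
\[
 L_W-P\leq\ln a-\ln\ln a .
\]
\item[(ii)] If $\cN$ is arbitrary, every rate $r$ achievable by weak locking codes with fully separable states $\rho_{mk}$ satisfies
\[
 r-P\leq\ln a-\ln\ln a+\ln(1+2\ln\ln a).
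\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \cite[Prop.~3]{Winter}, $L_W\leq\max_p\min H(I|J)$. Here $I\sim p$ labels the basis input, and the minimum is over measurements of $E$ with outcome $J$. For every $p$ we have $P\geq I(I:B)-I(I:E)=S(I|E)$ \cite{Devetak}. Eve can guess $I$ with probability $e^{-H_{\min}(I|E)}\geq e^{-S(I|E)}\geq e^{-P}$ \cite{KRS,TCR}, so Fano's inequality gives the first bound. The second follows from $e^{-P}\ln a\geq1+\ln\ln a-P$.

\medskip
(ii) Put $\Delta=\ln a+P-r$. We first reduce the code to a single-letter ensemble, and then find a good measurement for Eve.

\emph{1.} Write each $\rho_m$ as a finite mixture of pure product states $\psi_{X_1}\ox\dots\ox\psi_{X_n}$. Let $X$ be the letter at a uniformly random position, $\rho=\EE\psi_X$ and $\overline\rho=\EE_m\rho_m$. For any channel $\mathcal G$ from $A$ to $G$, the chain rule gives
\[
 nI(X:G)-I(M:G^n)=I(X^n:G^n|M)+D\bigl(\mathcal G^{\ox n}(\overline\rho)\,\big\|\,\mathcal G(\rho)^{\ox n}\bigr).
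\]
The right hand side is non-negative, and by data processing it is largest for $\mathcal G=\id$. In that case the left hand side is at most $n\ln a-I(M:B^n)$. Together with eq.~(\ref{eq:basic}), this shows
\begin{equation}\label{eq:single}
 I(X:B)\geq r-o(1),\qquad I(X:J)\leq\ln a-r+o(1),
\end{equation}
uniformly over measurements of a single copy of $E$ with outcome $J$.

\emph{2.} Purify $\rho$ by a system $R$ with $|R|\leq a$, and apply $V$ to get a pure state on $RBE$. The ensemble $\psi_X$ arises from a rank-one POVM on $R$. Implement it as an isometry $R\hookrightarrow XX'$ that writes the outcome into both registers. Since $S(B|X)=S(E|X)$,
\begin{align}
 I(X':B|X)&=S(R)+S(B)-S(E)-I(X:B)\leq\Delta+o(1),\label{eq:cmiB}\\
 I(X':E|X)&=S(R)-I(X:B),\label{eq:cmiE}
\end{align}
where the inequality uses eqs.~(\ref{eq:P}) and (\ref{eq:single}).

The Fawzi--Renner theorem \cite{FR} provides a channel $X\to XX'$ which recovers the state on $XX'B$ from that on $XB$ with fidelity $f$, where $f^2\geq e^{-I(X':B|X)}$ and fidelity means $\|\sqrt\sigma\sqrt\omega\|_1$. As $X$ is classical in the marginal on $XB$, the recovered state is separable (cf.~\cite{SW}). Write it as a mixture, with weights $q_j$, of product vectors $\alpha_j\ox\beta_j\in XX'\ox B$. By Uhlmann's theorem (cf.~\cite{SKB}), some measurement of $E$ leaves $XX'B$ in pure states $\Psi_j$, with probabilities $p_j$, such that
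\[
 f\leq\sum_j\sqrt{p_jq_j}\,|\langle\alpha_j\ox\beta_j|\Psi_j\rangle|\leq\Bigl(\sum_jp_j\lambda_j\Bigr)^{1/2}.
\]
Here $\lambda_j$ is the largest eigenvalue of the state of $R$ given $J=j$. That state has entropy at most $\ln2+(1-\lambda_j)\ln a$. Hence, by eq.~(\ref{eq:cmiB}),
\[
 S(R|J)\leq\ln2+(1-e^{-\Delta})\ln a+o(1).
\]

\emph{3.} By data processing, $I(R:J)-I(X:J)=I(X':J|X)\leq I(X':E|X)$. With eq.~(\ref{eq:cmiE}) this reads $I(X:B)-I(X:J)\leq S(R|J)$. Inserting eq.~(\ref{eq:single}) and letting $n\to\infty$,
\[
 e^{-\Delta}\ln a\leq2(\ln a-r)+\ln2\leq1+2\Delta .
\]
So either $\Delta>\ln\ln a$, or $\Delta\geq\ln\ln a-\ln(1+2\ln\ln a)$. The claim holds in both cases.
\end{proof}

The largest gap for Schur multipliers is thus $\ln a-\ln\ln a+O(1)$. Part (i) also explains the factor $\frac12$ in \cite[Example 12]{Winter}. That channel has $P=\ln2$, and among Schur multipliers with this private capacity and input dimension it is optimal up to an additive constant.

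\section{Conclusion and open questions}
\label{sec:end}

Among degradable channels with a given environment dimension, and among anti-degradable channels with a given output dimension, photon number splitting separates the two notions of secrecy as far as is possible. For these extremal channels, product codewords achieve the capacity, and the converse needs only an eavesdropper who measures each system at once in a random basis.

We have not determined the largest gap over all channels. It is open whether $L_W-P\leq h_{|E|}$ holds without degradability. Proposition~\ref{prop:many} fails for the identity channel, so a proof would have to show that the ability to send entangled states to Eve also raises $P$.

In terms of the input dimension, the largest gap over all channels lies between $\ln a-\ln\ln a-O(1)$ and $\ln a$. By Theorem~\ref{thm:loglog}, a gap of $\ln a-O(1)$ would require codewords that are entangled across channel uses.

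Finally, one may let Eve remove several photons from the pulse. Theorem~\ref{thm:upper} still applies, but her states $\phi^{\ox l}$ no longer exhaust the pure states of $E$, and we do not have a matching code.

\appendix
\section{Conditional Wehrl entropy via determinants of Gaussian matrices}
\label{app}

Let $X=\sum_{j=1}^dg_jA_j$, where the $A_j$ are rectangular matrices and the $g_j$ are independent standard complex Gaussians, $\EE|g_j|^2=1$. Put
\[
 R=\sum_jA_jA_j^\dagger,\qquad C=\sum_jA_j^\dagger A_j .
\]
Restricting to their supports, we may assume that $R$ and $C$ are invertible. Sharp bounds on the even moments of $X$ in terms of $R$ and $C$ are classical \cite{HT,Buchholz}. We need a counterpart for the entropy, and obtain it from one for the logarithm.

The first lemma is an instance of the monotonicity of Petz's metrics \cite{Petz}. We include the short proof.

\begin{lemma}\label{lem:cs}
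For Hermitian matrices $M$ and $M'$ of the appropriate sizes,
\[
 \sum_j\tr A_j^\dagger MA_jM'\leq\tfrac12\tr\bigl[(R^{1/2}M)^2\bigr]+\tfrac12\tr\bigl[(C^{1/2}M')^2\bigr].
\]
\end{lemma}

\begin{proof}
Let $\Phi(Z)=\sum_jR^{-1/4}A_jC^{-1/4}ZC^{-1/4}A_j^\dagger R^{-1/4}$. Then $\Phi(C^{1/2})=R^{1/2}$ and $\Phi^*(R^{1/2})=C^{1/2}$. Every Hermitian $Z$ lies between $\pm cC^{1/2}$ for some $c$, and so do all its iterates under the positive map $\Phi^*\Phi$. This self-adjoint map therefore has no eigenvalue above $1$, and $\Phi$ is a contraction in the Hilbert--Schmidt norm. The left hand side of the claim is the inner product of $R^{1/4}MR^{1/4}$ with $\Phi(C^{1/4}M'C^{1/4})$. It is at most half the sum of their squared norms.
\end{proof}

\begin{lemma}\label{lem:det}
With $w(t)=\frac12\ln\det(\1+tR)+\frac12\ln\det(\1+tC)$,
\[
 \EE\ln\det(\1+XX^\dagger)\leq\int_0^\infty e^{-t}w(t)\,\mathrm dt .
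\]
\end{lemma}

\begin{proof}
We derive a differential inequality for $f(t)=\EE\ln\det(\1+WW^\dagger)$, where
\[
 W=(\1+tR)^{-1/4}X(\1+tC)^{-1/4}=:\sum_jg_jB_j .
\]
Write $\Gamma_s=(\1+sWW^\dagger)^{-1}$ and $\Gamma'_s=(\1+sW^\dagger W)^{-1}$, dropping the subscript when $s=1$. Let $R_t=R(\1+tR)^{-1}$ and $C_t=C(\1+tC)^{-1}$.

We have
\[
 \frac{\partial}{\partial g_j}(\Gamma_sW)=\Gamma_sB_j(\1-sW^\dagger\Gamma_sW)=\Gamma_sB_j\Gamma_s' .
\]
Gaussian integration by parts, $\EE\,\overline{g_j}u=\EE\,\partial u/\partial g_j$, thus gives
\[
 f(t)=\int_0^1\EE\tr W^\dagger\Gamma_sW\,\mathrm ds=\EE\sum_j\int_0^1\tr B_j^\dagger\Gamma_sB_j\Gamma'_s\,\mathrm ds .
\]
In eigenbases of $WW^\dagger$ and $W^\dagger W$, with eigenvalues $\lambda$ and $\mu$, the last integral is a non-negative combination of the numbers
\[
 \int_0^1\frac{\mathrm ds}{(1+s\lambda)(1+s\mu)}\leq\frac1{\sqrt{(1+\lambda)(1+\mu)}},
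\]
where we used Cauchy--Schwarz. Hence $f(t)\leq\EE\sum_j\tr B_j^\dagger\Gamma^{1/2}B_j\Gamma'^{1/2}$.

Apply Lemma~\ref{lem:cs} with $M=(\1+tR)^{-1/4}\Gamma^{1/2}(\1+tR)^{-1/4}$, and with $M'$ defined likewise from $C$ and $\Gamma'$. Since $\tr[(R^{1/2}M)^2]=\tr[(R_t^{1/2}\Gamma^{1/2})^2]\leq\tr R_t\Gamma$, and similarly for $M'$, we get
\begin{equation}\label{eq:stein}
 f(t)\leq\tfrac12\EE\bigl[\tr R_t\Gamma+\tr C_t\Gamma'\bigr].
\end{equation}
On the other hand, $\mathrm dW/\mathrm dt=-\frac14(R_tW+WC_t)$, so that
\[
 f'(t)=-\tfrac12\EE\bigl[\tr R_t(\1-\Gamma)+\tr C_t(\1-\Gamma')\bigr].
\]
As $w'(t)=\frac12(\tr R_t+\tr C_t)$, eq.~(\ref{eq:stein}) says that $f\leq f'+w'$, or $-(e^{-t}f)'\leq e^{-t}w'$. We integrate, using $0\leq f\leq\tr R$ and $w(0)=0$:
\[
 f(0)\leq\int_0^\infty e^{-t}w'(t)\,\mathrm dt=\int_0^\infty e^{-t}w(t)\,\mathrm dt .\qedhere
\]
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:wehrl})]
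For $\lambda\geq0$,
\[
 \lambda-\lambda\ln\lambda=\int_0^\infty\Bigl[\ln\Bigl(1+\frac\lambda s\Bigr)-\frac\lambda{1+s}\Bigr]\mathrm ds .
\]
The integral of the absolute value is $O(1+\lambda^2)$, so Fubini's theorem applies below. Use Lemma~\ref{lem:det} for $X/\sqrt s$ and integrate over $s$. The linear terms cancel, because $\EE\tr XX^\dagger=\tr R=\tr C$ and $\int_0^\infty te^{-t}\,\mathrm dt=1$. With $\int_0^\infty e^{-t}\,t\ln t\,\mathrm dt=1-\gamma$, what remains is
\begin{equation}\label{eq:ent}
 \EE S(XX^\dagger)\leq\frac12\int_0^\infty e^{-t}\bigl[S(tR)+S(tC)\bigr]\mathrm dt=\frac{S(R)+S(C)}2-(1-\gamma)\tr R .
\end{equation}

Now purify $\sigma$ as $\sum_j\ket j^F\ket{A_j}^{GG'}$, reading $A_j$ as a matrix with rows indexed by $G$ and columns by $G'$. Then $R=\sigma^G$, and $C$ has the same non-zero spectrum as $\sigma^{FG}$. Write $g=\sqrt v\,\overline\phi$, where $\phi$ is a uniform unit vector and $v$ is an independent Gamma variable of shape $d$. Thus $\EE v=d$ and $\EE\,v\ln v=d(1-\gamma+h_d)$. Since $XX^\dagger=v\bra\phi\sigma\ket\phi$,
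\[
 \EE S(XX^\dagger)=d\int S(\bra\phi\sigma\ket\phi)\,\mathrm d\phi-(1-\gamma+h_d)\tr\sigma .
\]
Comparison with eq.~(\ref{eq:ent}) completes the proof.
\end{proof}

\end{document}
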